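# An Ehrhard Inequality for the Joint Distribution of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the order statistics of independent, not necessarily identically distributed random variables lie in a given band. We prove a finite-sample analogue of Ehrhard's Gaussian inequality. The second difference of this probability with respect to the distributions of two observations is at most $-z/\phi(z)$ times the squared first difference, where $\Phi(z)\in(0,1)$ is the probability that the remaining observations already guarantee the event. The coefficient is optimal.

We use this inequality to extend the comparison theorems of Hoeffding and Gleser from one order statistic to the joint distribution. If a band has level at most $\alpha<1/2$ for an i.i.d. sample, then no independent sample with the same average distribution has a larger crossing probability, under two conditions on the extremes. The band must not bound the two smallest order statistics from below or the two largest from above, and the local levels of the $k(\alpha)$ most extreme ones at either end must be at most a constant $\gamma(\alpha)$. The statement fails for $\alpha=1/2$. For the Kolmogorov–Smirnov statistic and a continuous average distribution, the comparison holds at every critical value $\lambda\ge 1.08+2/\sqrt n$.

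## 1. Introduction

Many procedures in nonparametric statistics and in multiple testing check whether the order statistics $X_{1:n},\dots,X_{n:n}$ of independent observations stay between given bounds. Examples are the Kolmogorov–Smirnov test, tests with equal local levels, and step-up tests. If the observations are identically distributed (the one-group model), the probability of this event can be computed by classical recursions; see Section 9.3 of Shorack and Wellner (1986). Von Schroeder and Dickhaus (2018) give accurate algorithms for two groups.

Such calculations require the individual cumulative distribution functions (cdfs) $F_1,\dots,F_n$. Often only their average $\bar F$ is specified, for instance when a confidence band for $\bar F$ is wanted or when $p$-values are valid only on average. One then needs to know whether the one-group calculation for $\bar F$ is valid for all models with this average.

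For a single order statistic the answer is classical. Hoeffding (1956) showed that, among sums of independent Bernoulli variables with a given mean, the binomial distribution has the largest tails at distance at least one from the mean. Gleser (1975) showed that these tails are monotone under majorization at distance at least two. For the joint distribution, the closest published result that we know is due to Bretagnolle (1981). He compared expectations of convex functions of the one-sided Kolmogorov–Smirnov statistic, and the resulting tail bound loses a factor $e$. For Simes' boundary, Barber and Samworth (2025) bound the level by $\alpha+2\alpha^2$. Périer et al. (2026) construct bounds on false discoveries for heterogeneous null distributions.

The Gaussian case suggests what to expect. Let $\Phi$ and $\phi$ denote the standard normal cdf and density. If $f(t)$ is the Gaussian measure of a convex set translated by $t$ in a fixed direction, then $\Phi^{-1}\circ f$ is concave (Ehrhard, 1983; see also Kolesnikov and Milman, 2017). Equivalently,
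$$
f''\le\kappa(f)\,(f')^2,\qquad \kappa(\rho):=-\frac{\Phi^{-1}(\rho)}{\phi(\Phi^{-1}(\rho))}. \tag{1}
$$
Thus $f$ is concave wherever $f\ge1/2$, and a reduction of variance can only increase the coverage there. Log-concavity does not suffice for this conclusion, because it yields the positive coefficient $1/f$. A Gaussian approximation does not transfer (1) to finite samples either, since the effect of heterogeneity may be smaller than the approximation error.

In this work we prove a version of (1), with the same function $\kappa$ and without an error term, for every sample size, every band and arbitrary independent observations. We deduce that the one-group model is exactly least favorable at all levels below $1/2$, subject to conditions on a bounded number of extreme order statistics. The threshold $1/2$ cannot be improved.

Section 2 fixes the notation. Section 3 contains the inequality, and Section 4 the comparison theorems. Applications to goodness-of-fit tests and to multiple tests follow in Sections 5 and 6, and Section 7 discusses limitations. The longer proofs are collected in the Appendix.

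## 2. Order Statistics

Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. Under $\mathbb P_{\mathbf F}$, where $\mathbf F=(F_1,\dots,F_n)$, the variables $X_1,\dots,X_n$ are independent with $X_i\sim F_i$. We write $\mathcal C(\bar F)$ for the set of all $\mathbf F$ with average $\bar F$. The symbols $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to the one-group model $(\bar F,\dots,\bar F)$. Continuity is not assumed unless stated.

A *band event* is an event
$$
E=\{a_i<X_{i:n}\le b_i\text{ for all }i\in[n]\},\qquad a_i\in[-\infty,\infty),\quad b_i\in(-\infty,\infty].
$$
Its *level* is $\bar{\mathbb P}(E^c)$, and its $i$-th *local level* is $\bar{\mathbb P}(X_{i:n}\notin(a_i,b_i])$. With $N(t):=|\{i:X_i\le t\}|$ and $\max\emptyset:=-\infty$, let
$$
M^+:=\max_{i:\,a_i>-\infty}\{N(a_i)-i+1\},\qquad M^-:=\max_{i:\,b_i<\infty}\{i-N(b_i)\},
$$
and $M:=\max(M^+,M^-)$. Then $E=\{M\le0\}$. For every integer $j$, the event $\{M\le j\}$ is again a band event, possibly empty. Changing one observation changes $M^+$ and $M^-$ by at most one.

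The finite bounds split the real line into $d$ cells, which we number from left to right. All events above depend only on the cells of the observations. We may therefore identify $F_i$ with a probability vector $\pi_i\in\mathbb R^d$. The unit vectors of $\mathbb R^d$ are $e_x$, and $\mathbf 1$ is the vector of ones. A symmetric function $T$ on $[d]^n$ is identified with its multilinear extension, so that $T(\pi_1,\dots,\pi_n)=\mathbb E_{\mathbf F}[T]$.

**Definition 1.** A *mixing step* replaces two cdfs $F_i,F_j$ by $(1-t)F_i+tF_j$ and $tF_i+(1-t)F_j$, where $t\in[0,1]$. A band event has the *Hoeffding–Gleser property* at $\bar F$ if no mixing step within $\mathcal C(\bar F)$ increases its probability.

A mixing step applied to the first two coordinates changes $\mathbb E_{\mathbf F}[T]$ by
$$
t(1-t)\,T(\pi_1-\pi_2,\pi_1-\pi_2,\pi_3,\dots,\pi_n). \tag{2}
$$

**Remark 1.** If no mixing step increases $\mathbb E_{\mathbf F}[T]$, then $\mathbb E_{\mathbf F}[T]\ge\bar{\mathbb E}[T]$ on $\mathcal C(\bar F)$. Indeed, by compactness there is a minimizer for which $\sum_i\|\pi_i\|_2^2$ is smallest. Its vectors are all equal, since averaging two different ones would give a minimizer with a smaller sum.

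## 3. The Ehrhard Inequality

### 3.1. Mixed Volumes

We call a symmetric bilinear form *hyperbolic* if it has at most one positive eigenvalue. We call a symmetric function $T:[d]^n\to[0,1]$ *admissible* if $T(\cdot,\cdot,\pi_3,\dots,\pi_n)$ is hyperbolic for all probability vectors $\pi_3,\dots,\pi_n$.

**Lemma 1.** *The indicator of a band event is admissible.*

This follows from the Alexandrov–Fenchel inequality and a representation as a mixed volume, which is essentially due to Stanley (1981) and Pitman and Stanley (2002).

### 3.2. Statement of the Inequality

**Theorem 1.** *Let $T$ be admissible, and let $\xi_3,\dots,\xi_n$ be independent with distributions $\pi_3,\dots,\pi_n$ on $[d]$. Put $Q:=T(\cdot,\cdot,\pi_3,\dots,\pi_n)$ and*
$$
\rho:=\mathbb P\big(T(x,y,\xi_3,\dots,\xi_n)=1\text{ for all }x,y\in[d]\big).
$$
*If $0<\rho<1$, then for every $\delta\in\mathbb R^d$ with $\langle\mathbf 1,\delta\rangle=0$ and every probability vector $q$,*
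$$
Q(\delta,\delta)\le\kappa(\rho)\,Q(\delta,q)^2. \tag{3}
$$
*Moreover, $Q(\delta,\delta)\le0$ for all such $\delta$ whenever $\rho\ge1/2$.*

For a band event, $Q(F,G)$ is its probability when $X_1\sim F$ and $X_2\sim G$. The number $\rho$ is the probability that $X_3,\dots,X_n$ guarantee the event whatever $X_1$ and $X_2$ are. Inequality (3) then reads
$$
Q(F,F)-2Q(F,G)+Q(G,G)\le\kappa(\rho)\,\big(Q(F,H)-Q(G,H)\big)^2 \tag{4}
$$
for arbitrary cdfs $F,G,H$.

### 3.3. Sharpness and Special Cases

**Remark 2.** The coefficient $\kappa(\rho)$ cannot be replaced by a continuous function of $\rho$ that is smaller anywhere. Consider the event $\{N(0)\le l\}$, and let $X_3,\dots,X_n$ be uniform on $\{-1,1\}$. Let $F=H$ and $G$ be the point masses at $-1$ and $1$, respectively. Write $w_j$ for the $\mathcal B(n-2,1/2)$ probabilities. The left side of (4) is $w_l-w_{l-1}$, and the square on the right is $w_{l-1}^2$.

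Take $l=n/2+z\sigma+O(1)$ with $\sigma=\sqrt n/2$, and let $n\to\infty$. Then $\rho\to\Phi(z)$, $\sigma w_{l-1}\to\phi(z)$ and $\sigma(w_l/w_{l-1}-1)\to-z$. Hence $(w_l-w_{l-1})/w_{l-1}^2\to-z/\phi(z)$.

**Remark 3.** Let $\Psi(n_1,n_2)$ be the joint cdf of the order statistics at $(b_1,\dots,b_{n_1+n_2})$ in a two-group model with group sizes $n_1,n_2$, as in von Schroeder and Dickhaus (2018). If $b_{n_1+n_2+1}=b_{n_1+n_2+2}=\infty$, then (4) applies to the three entries $\Psi(n_1+2,n_2)$, $\Psi(n_1+1,n_2+1)$, $\Psi(n_1,n_2+2)$ with $\rho=\Psi(n_1,n_2)$. They form a concave sequence whenever $\Psi(n_1,n_2)\ge1/2$.

**Remark 4.** Theorem 1 is not confined to order statistics. Select each element $x$ of a matroid of positive rank independently with probability $1-e^{-\mu_x}$, where $\mu_x>0$. Let $S(\mu)$ be the probability that the selected set spans. An example is the all-terminal reliability of a connected network. Then $\Phi^{-1}\circ S$ is concave.

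To see this, add a loop $o$ and let $T$ be the indicator that $n$ elements span. The corresponding count vectors form the sum of the set of bases and a discrete simplex. This set is M-convex (Murota, 2003, Chapter 4), so $T$ is admissible by Theorem 3.10 and Corollary 2.11 of Brändén and Huh (2020). Let every $\pi_i$ put mass $\mu_x/n$ on $x$ and the remaining mass on $o$. Take $\delta=\sum_x\nu_x(e_x-e_o)$ and $q=e_o$. In the Poisson limit $n\to\infty$, (3) becomes $\partial_\nu^2S\le\kappa(S)(\partial_\nu S)^2$, which is (1).

## 4. Comparison with the One-Group Model

**Lemma 2.** *If $\mathbb P_{\mathbf F}(M\le j-2)\ge1/2$ for all $\mathbf F\in\mathcal C(\bar F)$, then $\{M\le j\}$ has the Hoeffding–Gleser property at $\bar F$.*

*Proof.* If $M\le j-2$, then $M\le j$ after any change of two observations. Hence $\rho\ge1/2$ in Theorem 1, and (2) is non-positive. ∎

The hypothesis of Lemma 2 involves all heterogeneous models. The next theorem replaces it by conditions that can be checked with one-group recursions.

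**Theorem 2.** *Let $j$ be an integer. The event $\{M\le j\}$ has the Hoeffding–Gleser property at $\bar F$ if one of the following conditions holds.*

*(a) For some $h>0$,*
$$
\bar{\mathbb E}(M^+-j+1+h)_++\bar{\mathbb E}(M^--j+1+h)_+\le h/2 .
$$

*(b) For some $\varepsilon\in(0,1/2]$ and some integer $r\ge2+6\varepsilon^{-1}\log(7/\varepsilon)$,*
$$
\bar{\mathbb P}(M\le j-r)\ge1/2+\varepsilon .
$$

Condition (a) is suitable for numerical work. Condition (b) reaches the threshold $1/2$, with a margin $r$ that depends neither on $n$ nor on the band. Away from the extremes such a margin has little effect on the level. This leads to our main statistical result.

**Theorem 3.** *For every $\alpha\in(0,1/2)$ there are an integer $k\ge3$ and a number $\gamma>0$, depending only on $\alpha$, with the following property. Let $n\ge 2$ and $\bar F$ be arbitrary, and let $E$ be a band event such that*

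1. *its level is at most $\alpha$;*
2. *$a_1=a_2=-\infty$ and $b_{n-1}=b_n=\infty$;*
3. *its $i$-th local level is at most $\gamma$ whenever $i<k$ or $i>n+1-k$.*

*Then $E$ has the Hoeffding–Gleser property at $\bar F$. In particular,*
$$
\max_{\mathbf F\in\mathcal C(\bar F)}\mathbb P_{\mathbf F}(E^c)=\bar{\mathbb P}(E^c).
$$

Conditions 2 and 3 hold automatically for every band that ignores the $k$ smallest and the $k$ largest order statistics.

**Remark 5.** Theorem 3 is false for $\alpha=1/2$, whatever $k$ and $\gamma$ are. Let $n=2m-1$ with $m\ge k$, let $\bar F$ be uniform on $[0,1]$, and let $E=\{X_{m:n}>1/2\}$. The level is $1/2$. Now choose $F_i(1/2)=1-1/(2m)$ for $m$ indices and $F_i(1/2)=0$ for the others. This is compatible with the average $\bar F$, and $\mathbb P_{\mathbf F}(E^c)=(1-1/(2m))^m>1/2$.

Some restrictions at the extremes are needed as well. Let $E=\{X_{i:n}>\mu/n\}$ with $0<\mu<i$, and distribute the mass of $[0,\mu/n]$ equally among $i$ observations. The crossing probability is then $(\mu/i)^i$. For $i=1$ it exceeds the level however small $\mu$ is. For $i=3$ and $\mu=2.6$ it exceeds $0.65$, while the level tends to $0.48\ldots$ as $n\to\infty$.

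## 5. Applications in Goodness-of-Fit Testing

In this section $\bar F$ is continuous. Let
$$
K_n^\pm:=n^{-1/2}\sup_t\pm\big(N(t)-n\bar F(t)\big),\qquad K_n:=\max(K_n^+,K_n^-).
$$

**Corollary 1.** *The inequality*
$$
\mathbb P_{\mathbf F}(K_n>\lambda)\le\bar{\mathbb P}(K_n>\lambda)\quad\text{for all }\mathbf F\in\mathcal C(\bar F)
$$
*holds in each of the following cases.*

*(a) $\lambda\ge1.08+2/\sqrt n$.*

*(b) The right side is at most $\alpha<1/2$, and $n\ge n_0(\alpha)$.*

*Proof.* Up to null sets, $\{K_n\le\lambda\}$ is the band event with $n\bar F(a_i)=i-\lambda\sqrt n$ and $n\bar F(b_i)=i-1+\lambda\sqrt n$. Here trivial bounds are replaced by infinite ones. It follows that $M^\pm\le\sqrt n(K_n^\pm-\lambda)+1$.

For (a), let $h=\sqrt n/4$. Massart (1990) proved that $\bar{\mathbb P}(K_n^\pm>x)\le e^{-2x^2}$ whenever the right side is at most $1/2$. Therefore
$$
\bar{\mathbb E}(M^\pm+1+h)_+\le\sqrt n\;\bar{\mathbb E}(K_n^\pm-0.83)_+\le\sqrt n\int_{0.83}^\infty e^{-2x^2}dx<0.061\sqrt n<h/4,
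$$
and Theorem 2(a) applies with $j=0$.

In case (b), Kolmogorov's limit theorem gives $\lambda\ge1/2$ for large $n$. Conditions 2 and 3 of Theorem 3 then hold for large $n$, uniformly in $\lambda$. ∎

For example, at the customary critical value $1.36$ the one-group model is exactly least favorable for every $n\ge52$.

Theorem 3 also applies to bands with equal local levels, which correspond to the exact Berk–Jones statistic. At a fixed level $\alpha<1/2$, their common local level $\gamma_n$ tends to zero (Gontscharuk et al., 2016; Moscovich et al., 2016). Hence, for large $n$, such a band keeps the level $\alpha$ on all of $\mathcal C(\bar F)$ once the four bounds in Condition 2 are removed. By (13) below, retaining these bounds adds at most $16\gamma_n$.

## 6. Applications in Multiple Hypothesis Testing

Consider independent $p$-values $p_1,\dots,p_m$ with average cdf $\bar F$, and critical values $0<t_1\le\dots\le t_m<1$. The step-up test rejects
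$$
R=\max\big(\{0\}\cup\{i:p_{i:m}\le t_i\}\big)
$$
hypotheses. The event $\{R<l\}$ is the band event with $a_i=t_i$ for $i\ge l$ and no other bounds. Theorem 3 therefore yields the following result.

**Corollary 2.** *Let $\alpha,k,\gamma$ be as in Theorem 3, and let $k\le l\le m$. If*
$$
\bar{\mathbb P}(R\ge l)\le\alpha\quad\text{and}\quad\bar{\mathbb P}(p_{m+1-k:m}\le t_m)\le\gamma, \tag{5}
$$
*then $\mathbb P_{\mathbf F}(R\ge l)\le\bar{\mathbb P}(R\ge l)$ for all $\mathbf F\in\mathcal C(\bar F)$.*

Suppose that $m_0$ of the $p$-values are uniform and the others have cdf $F$, which is the fixed mixture model $\mathrm{FM}(m,m_0,F)$. Then $\bar{\mathbb P}$ is the random mixture model $\mathrm{RM}(m,m_0/m,F)$. Under (5), the latter bounds the upper tail of $R$ in the former.

Suppose next that the $p_i$ are independent compound $p$-values. This means that $\sum_{i\in\mathcal H_0}\mathbb P(p_i\le t)\le mt$ for $t\in[0,1]$, where $\mathcal H_0$ indexes the true null hypotheses. Replace the other $p$-values by the constant $2$. The resulting average cdf lies below the uniform one, so (5) holds for it if it holds for the uniform distribution. In that case, with probability at least $1-\alpha$,
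$$
|\{j\in\mathcal H_0:p_j\le t_i\}|\le i-1\quad\text{simultaneously for all }i\ge l .
$$
These bounds on the number of false discoveries thus need no correction for heterogeneity.

## 7. Discussion

Theorem 1 sharpens the Alexandrov–Fenchel inequality for order statistics in the way in which Ehrhard's inequality sharpens Gaussian log-concavity. It explains why the median is the threshold in the comparison of heterogeneous and homogeneous samples.

The comparison theorems have two limitations. First, the constants $k$ and $\gamma$ from our proof are explicit but far too conservative for practical use. For a given band one should check Theorem 2(a) instead. Second, if two observations alone can violate the band, then $\rho=0$ and Theorem 1 gives no information. Simes' boundary is of this kind. Remark 5 shows that the comparison can fail if one observation suffices for a violation. We do not know whether the requirements on $a_2$ and $b_{n-1}$ in Theorem 3 can be dropped.

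## Appendix A. Proofs

**Proof of Lemma 1.** We may assume that $(a_i)$ and $(b_i)$ are non-decreasing. We may also assume that $a_i<b_i$ for all $i$, because otherwise $T=0$.

For $w\in[0,\infty)^d$, let $F_w(t)$ be the total weight of the cells contained in $(-\infty,t]$. Define the non-empty polytope
$$
P(w):=\{y\in\mathbb R^n:\ y_1\le\dots\le y_n,\ \ F_w(a_i)\le y_i\le F_w(b_i)\text{ for all }i\}.
$$
The quantile transformation and homogeneity give $T(w,\dots,w)=n!\operatorname{vol}P(w)$.

We have $P(w)=\sum_xw_xP(e_x)$. The inclusion $\supseteq$ holds because the constraints are linear in $(y,w)$. Conversely, $y\in P(w)$ is the sum of the vectors $y^{(x)}\in w_xP(e_x)$ given by
$$
y^{(x)}_i=\min\{(y_i-w_1-\dots-w_{x-1})_+,\,w_x\}.
$$
Hence $T(\pi_1,\dots,\pi_n)$ is $n!$ times the mixed volume of $P(\pi_1),\dots,P(\pi_n)$.

For $Q=T(\cdot,\cdot,\pi_3,\dots,\pi_n)$, the Alexandrov–Fenchel inequality (Schneider, 2014, Theorem 7.3.1) now gives $Q(u,w)^2\ge Q(u,u)Q(w,w)$ for non-negative $u,w$. If $Q\ne0$, then $Q(\mathbf 1,\mathbf 1)>0$. For any real vector $u$ with $Q(u,\mathbf 1)=0$, apply the inequality to $u+t\mathbf 1$ and $\mathbf 1$ with large $t$. This gives $Q(u,u)\le0$. So $Q$ is negative semidefinite on a hyperplane. ∎

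**Proof of Theorem 1.** We condition on one variable at a time and test the conditional forms on an extremal vector. This pattern is familiar from Oppenheim (2018), Shenfeld and van Handel (2019), and Brändén and Huh (2020). Here it is applied to a bordered form whose corner entry is a function of $\rho$.

If $\rho=1$, then $Q(u,u)=\langle\mathbf 1,u\rangle^2$. Since $\kappa\le0$ on $[1/2,1)$, it suffices to prove (3).

*Step 1: a scalar inequality.* Let
$$
\ell(t):=t\Phi(t)+\phi(t),\qquad\chi(t):=t/\ell(t).
$$
Then $\ell(t)>\max(t,0)$, $\ell'=\Phi$ and $\chi'=\phi/\ell^2$. Thus $\chi$ is an increasing bijection from $\mathbb R$ onto $(-\infty,1)$. We claim that, for $z,w\in\mathbb R$ and $\max(\Phi(z),\Phi(w))\le v\le1$,
$$
\frac{(\chi(w)-\chi(z))(1-v\chi(z))}{1-v\chi(w)}\ \ge\ \frac{\Phi(w)-\Phi(z)}{\ell(z)^2}. \tag{6}
$$

Put $g(t):=\ell(t)-vt>0$. Then $1-v\chi=g/\ell$ and $(t/g(t))'=\phi(t)/g(t)^2$. Hence $\ell(z)^2$ times the left side of (6) equals
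$$
g(z)^2\Big(\frac w{g(w)}-\frac z{g(z)}\Big)=\int_z^w\phi(t)\,\frac{g(z)^2}{g(t)^2}\,dt .
$$
Between $z$ and $w$ we have $g'=\Phi-v\le0$. So the ratio $g(z)/g(t)$ is at least one if $w>z$, and at most one if $w<z$. In both cases the oriented integral is at least $\Phi(w)-\Phi(z)$, which proves (6).

Letting $w\to-\infty$, we also obtain
$$
\chi(z)-1/v\ \ge\ -\Phi(z)/\ell(z)^2\qquad\text{for }\Phi(z)\le v\le1. \tag{7}
$$

*Step 2: the bordered form.* Fix $c\in(0,1)$. We show that, whenever $\rho>0$, the quadratic form
$$
\widehat Q(u,t):=Q(u,u)+2t\langle\mathbf 1,u\rangle+\chi(\Phi^{-1}(c\rho))\,t^2
$$
on $\mathbb R^d\times\mathbb R$ is hyperbolic. We use induction on the number of vectors among $\pi_3,\dots,\pi_n$ that are not unit vectors.

If there are none, then $\rho=1$, and
$$
\widehat Q(u,t)=(\langle\mathbf 1,u\rangle+t)^2-\big(1-\chi(\Phi^{-1}(c))\big)t^2
$$
is hyperbolic.

Otherwise, assume without loss of generality that $p:=\pi_3$ is not a unit vector. Let $Q_x$ and $\rho_x$ be obtained by replacing $p$ by $e_x$. Then $Q=\sum_xp_xQ_x$ and $\rho=\sum_xp_x\rho_x$. The symmetry of $T$ gives
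$$
Q_x(u,p)=Q(u,e_x)\qquad\text{for all }u\in\mathbb R^d. \tag{8}
$$
All entries of $Q$ lie in $[\rho,1]$, and all entries of $Q_x$ lie in $[\rho_x,1]$. Therefore
$$
v_x:=Q_x(p,p)=Q(p,e_x)\in[\max(\rho,\rho_x),\,1]. \tag{9}
$$

Consider any $u$ with $Qu=\beta\mathbf 1$, where $\beta\in\{0,1\}$. Put $s:=\langle\mathbf 1,u\rangle$ and $A_x:=Q_x(u,u)$. Then $\sum_xp_xA_x=\beta s$, and $Q_x(u,p)=\beta$ by (8).

If $\rho_x>0$, let $\chi_x:=\chi(\Phi^{-1}(c\rho_x))<1$. The Gram matrix of $(u,0)$, $(p,0)$ and $(0,1)$ with respect to $\widehat Q_x$ is
$$
\begin{pmatrix}A_x&\beta&s\\ \beta&v_x&1\\ s&1&\chi_x\end{pmatrix}.
$$
By the induction hypothesis and because $v_x>0$, it has exactly one positive eigenvalue. Its determinant is thus non-negative. If $\rho_x=0$, we use instead that $Q_x$ is hyperbolic. The two cases give
$$
A_x\le\frac{2\beta s-\beta^2\chi_x-v_xs^2}{1-v_x\chi_x}\quad(\rho_x>0),\qquad\qquad A_x\le\frac{\beta^2}{v_x}\quad(\rho_x=0). \tag{10}
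$$

If $\mathbf 1$ were not in the range of $Q$, we could choose $u$ with $\beta=0$ and $s=1$. By (10), all $A_x$ would be non-positive, and those with $\rho_x>0$ would be negative. Since $\rho>0$, this contradicts $\sum_xp_xA_x=0$.

So we can choose $u$ with $\beta=1$. Suppose that $s<\chi(\Phi^{-1}(c\rho))$. Then $s=\chi(z)$ for some $z$ with $\Phi(z)<c\rho$. For $\rho_x>0$, the first bound in (10) can be written as
$$
s-A_x\ge\frac{(\chi_x-s)(1-v_xs)}{1-v_x\chi_x}.
$$
By (9), we may apply (6) with $w=\Phi^{-1}(c\rho_x)$, or (7) if $\rho_x=0$. In either case
$$
s-A_x\ge\frac{c\rho_x-\Phi(z)}{\ell(z)^2}.
$$
Averaging with the weights $p_x$ gives $0\ge c\rho-\Phi(z)$, a contradiction. Hence $s\ge\chi(\Phi^{-1}(c\rho))$. Since $Q$ is hyperbolic, so is
$$
\widehat Q(y,t)=Q(y+tu,y+tu)-\big(s-\chi(\Phi^{-1}(c\rho))\big)t^2 .
$$

*Step 3: conclusion.* Let $z:=\Phi^{-1}(c\rho)$ and $v:=Q(q,q)\in[\Phi(z),1]$. By Step 2, the Gram determinant of $(\delta,0)$, $(q,0)$ and $(0,1)$ with respect to $\widehat Q$ is non-negative. This means that
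$$
Q(\delta,\delta)\le\frac{-z}{\ell(z)-vz}\,Q(\delta,q)^2 .
$$
The coefficient is non-increasing in $v$, and it equals $\kappa(c\rho)$ at $v=\Phi(z)$. Letting $c\uparrow1$ proves (3). ∎

The proof of Theorem 2 uses three facts about one-sided crossings. The first is Bretagnolle's (1981) comparison, stated for a general boundary.

**Lemma 3.** *Let $\mathbf F\in\mathcal C(\bar F)$. The following statements hold for $M^+$ and, by reversing the order of the cells, for $M^-$.*

*(i) $\mathbb E_{\mathbf F}(M^+-h)_+\le\bar{\mathbb E}(M^+-h)_+$ for all $h\in\mathbb R$.*

*(ii) If $l$ is an integer and $\mathbb P_{\mathbf F}(M^+=l)\ge\eta>0$, then $\mathbb P_{\mathbf F}(M^+\le i)\le e^{-\eta(l-i)}$ for all integers $i$.*

*(iii) If $h$ is an integer and $\bar{\mathbb P}(M^+\le h)\ge1/2+\varepsilon$ with $\varepsilon>0$, then*
$$
\mathbb E_{\mathbf F}\exp\{-\varepsilon(M^+-h)_+\}\ge\varepsilon/(2e).
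$$

*Proof.* We may assume that some $a_i$ is finite. For an integer $h$, let $Y:=(M^+-h)_+$. Fix $X_3,\dots,X_n$ and, for finite $a_i$, put
$$
c_i:=|\{j\ge3:X_j\le a_i\}|-i+1-h,\qquad Y_0:=\max(0,\max_ic_i).
$$
Let $L$ be the union of the half-lines $(-\infty,a_i]$ with $c_i=Y_0$. Let $C$ be the union of those with $c_i=Y_0-1$, with $L$ removed. Distinguishing how many of $X_1,X_2$ lie in $L$, we find
$$
Y=Y_0+1_L(X_1)+1_L(X_2)+1_C(X_1)1_C(X_2). \tag{11}
$$

(i) By (2) and (11), no mixing step decreases $\mathbb E_{\mathbf F}Y$. Remark 1, applied to $-Y$, proves the claim for integer $h$. Both sides are linear in $h$ between consecutive integers.

(ii) Let $H_j:=\mathbb P_{\mathbf F}(M^+\le j)$. Add two observations, each placed in the first or in the last cell. Apply Lemma 1 to the event $\{N(a_i)\le i+j\text{ for all finite }a_i\}$ for the enlarged sample. This gives $H_{j-1}H_{j+1}\le H_j^2$. Since $H_{l-1}\le(1-\eta)H_l$, it follows that $H_i\le(1-\eta)^{l-i}$ for $i\le l$. For $i>l$ the claim is trivial.

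(iii) Let $T:=e^{-\varepsilon Y}>0$. By (11), fixing $n-2$ arguments of $T$ leaves a difference of two positive semidefinite matrices of rank at most one, which is hyperbolic. Therefore $w\mapsto T(w,\dots,w)$ is a Lorentzian polynomial. This class is closed under non-negative linear substitutions, and its members are strongly log-concave (Brändén and Huh, 2020, Theorems 2.10, 2.25 and 2.30). Hence
$$
G(y):=T(q_y,\dots,q_y),\qquad q_y:=\frac1n\sum_{i=1}^ny_i\pi_i,
$$
is strongly log-concave.

For a strongly log-concave homogeneous polynomial of degree $n$ in $n$ variables, Theorem 3.5 of Gurvits (2009) states that
$$
\partial_1\cdots\partial_nG\ \ge\ \frac{n!}{n^n}\,\inf\Big\{G(y):\ y_i>0,\ \prod_iy_i=1\Big\}.
$$
Here the left side equals $n!\,n^{-n}\,\mathbb E_{\mathbf F}T$. Since $T$ is bounded away from zero, the infimum is attained at some $y$. Thus $\mathbb E_{\mathbf F}T\ge G(y)$.

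At this point, $y_i\partial_iG(y)=y_iT(\pi_i,q_y,\dots,q_y)$ does not depend on $i$. Changing one argument changes $T$ by a factor of at most $e^\varepsilon$, so $y_i/y_j\le e^\varepsilon$ for all $i,j$. Consequently $|\log y_i|\le\varepsilon$.

Generate the one-group sample by drawing independent uniform labels $I_1,\dots,I_n\in[n]$ and then $X_j\sim F_{I_j}$. With $Z:=\sum_j\log y_{I_j}$ we have $G(y)=\bar{\mathbb E}[Te^Z]$. The summands of $Z$ are i.i.d., centered and bounded by $\varepsilon$.

If $\operatorname{Var}Z\le1$, Cantelli's inequality gives $\bar{\mathbb P}(Z<-1)\le1/2$. Otherwise, the Berry–Esseen theorem with constant $1/2$ (Shevtsova, 2011) gives $\bar{\mathbb P}(Z<-1)\le1/2+\varepsilon/2$. In both cases
$$
G(y)\ge e^{-1}\,\bar{\mathbb P}(Y=0,\ Z\ge-1)\ge\varepsilon/(2e).\qquad∎
$$

**Proof of Theorem 2.** (a) Markov's inequality and Lemma 3(i) give
$$
\mathbb P_{\mathbf F}(M^\pm\ge j-1)\le\bar{\mathbb E}(M^\pm-j+1+h)_+/h
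$$
for all $\mathbf F\in\mathcal C(\bar F)$. Hence Lemma 2 applies.

(b) We may assume that there is at least one finite bound, so that $M$ is a bounded integer-valued variable. Let $j^*$ be the smallest integer such that $\mathbb P_{\mathbf F}(M\le j^*)\ge1/2$ for all $\mathbf F\in\mathcal C(\bar F)$. By Lemma 2 it suffices to show that $j^*\le j-2$. Put $h:=j-r$, and assume that $j^*>h$, since otherwise we are done.

By the minimality of $j^*$, there is an $\mathbf F\in\mathcal C(\bar F)$ with $\mathbb P_{\mathbf F}(M\le j^*-1)<1/2$. On the other hand, Lemma 2 and Remark 1 give
$$
\mathbb P_{\mathbf F}(M\le j^*+2)\ge\bar{\mathbb P}(M\le j^*+2)\ge1/2+\varepsilon .
$$
So one of the variables $M^+$ and $M^-$, say $M^+$, takes some value $l\in\{j^*,j^*+1,j^*+2\}$ with probability at least $\varepsilon/6$. Parts (iii) and (ii) of Lemma 3 now yield
$$
\begin{aligned}
\frac\varepsilon{2e}&\le(1-e^{-\varepsilon})\sum_{i\ge0}e^{-\varepsilon i}\,\mathbb P_{\mathbf F}(M^+\le h+i)\\
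&\le\frac{1-e^{-\varepsilon}}{1-e^{-5\varepsilon/6}}\,e^{-\varepsilon(l-h)/6}\ \le\ \frac65\,e^{-\varepsilon(l-h)/6}.
\end{aligned}
$$
Since $12e/5<7$, we conclude that $j^*\le l\le h+6\varepsilon^{-1}\log(7/\varepsilon)\le j-2$. ∎

**Proof of Theorem 3.** Write $\alpha=1/2-2\varepsilon$, and let
$$
r:=4+\lceil6\varepsilon^{-1}\log(7/\varepsilon)\rceil,\qquad k:=r+\lceil2r^2/\varepsilon^2\rceil,\qquad\gamma:=72^{-16k/\varepsilon}.
$$
Call an index $i$ *central* if $k\le i\le n+1-k$. Define $M_0^\pm$ and $M_0$ like $M^\pm$ and $M$, but using only central indices. Under $\bar{\mathbb P}$ we may write $X_{i:n}=\bar F^{-1}(U_{i:n})$ with uniform order statistics $U_{i:n}$.

*Central indices.* We show that
$$
\mathbb P_{\mathbf F}(M_0\le-2)\ge1/2+\varepsilon\qquad\text{for all }\mathbf F\in\mathcal C(\bar F). \tag{12}
$$
This is trivial if no index is central. Otherwise, for $s\in\{-r,0,r\}$, the vector $(U_{i+s:n})_{i\text{ central}}$ has the density
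$$
\frac{n!}{(k+s-1)!\,(k-s-1)!}\;u^{k+s-1}(1-u')^{k-s-1}
$$
on the ordered simplex. Here $u$ and $u'$ are its first and last coordinates.

For $s=0$, the variables $u$ and $1-u'$ have the same distribution. The expected log-likelihood ratio of $s=0$ against $s=\pm r$, under $s=0$, therefore equals
$$
\sum_{i=0}^{r-1}\log\frac{k+i}{k-r+i}\le\frac{r^2}{k-r}\le\frac{\varepsilon^2}2 .
$$
By Pinsker's inequality, the total variation distance is at most $\varepsilon/2$.

Since $\{M_0^+\le-r\}=\{X_{i-r:n}>a_i\text{ for all central }i\}$, we get $\bar{\mathbb P}(-r<M_0^+\le0)\le\varepsilon/2$. The same bound holds for $M_0^-$. Thus
$$
\bar{\mathbb P}(M_0\le-r)\ge1-\alpha-\varepsilon=1/2+\varepsilon .
$$
Theorem 2(b), applied to $M_0$ with $j=-2$ and margin $r-2$, and Remark 1 now give (12).

*The remaining indices.* For every $t$, every integer $l\ge1$ and every $\mathbf F\in\mathcal C(\bar F)$,
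$$
\mathbb P_{\mathbf F}(N(t)\ge l)\le4\,\bar{\mathbb P}(N(t)\ge l). \tag{13}
$$
The same holds for $n-N(t)$. To verify (13), let $\mu:=n\bar F(t)$ and distinguish three cases.

- If $\mu\le l-1$, it holds without the factor $4$ by Theorem 4 of Hoeffding (1956).
- If $\mu>l-1\ge1$, the right side exceeds one. This is because a binomial variable with mean $\mu>1$ is at least $\mu$ with probability greater than $1/4$ (Greenberg and Mohri, 2014).
- If $l=1$, the left side is at most $\min(1,\mu)\le2(1-e^{-\mu})\le2\,\bar{\mathbb P}(N(t)\ge1)$.

Now let $a_i$ be finite, with $i$ not central. By Condition 2, $i\ge3$. Put $x:=i-2\ge1$ and $y:=n+1-i\ge1$. Then $U_{i-2:n}\sim\mathrm{Beta}(x,y+2)$ and $U_{i:n}\sim\mathrm{Beta}(x+2,y)$. The digamma function satisfies $\log(t-1/2)\le\psi(t)\le\log t$ for $t\ge1$. Hence the Kullback–Leibler divergence of the first law from the second is
$$
\log\frac{x(x+1)}{y(y+1)}+2\psi(y+2)-2\psi(x)\le\log\frac{x(x+1)}{(x-1/2)^2}+\log\frac{(y+2)^2}{y(y+1)}\le\log36 .
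$$

For probability measures $P',P$ and an event $A$ one has $P'(A)\log(1/P(A))\le\mathrm{KL}(P'\|P)+\log2$. Together with Condition 3, this gives
$$
\bar{\mathbb P}(N(a_i)\ge i-2)\le\frac{\log72}{\log(1/\gamma)}=\frac\varepsilon{16k}.
$$
By (13), the term $N(a_i)-i+1$ exceeds $-2$ with $\mathbb P_{\mathbf F}$-probability at most $\varepsilon/(4k)$. By symmetry, the same holds for each term $i-N(b_i)$ with $b_i$ finite and $i$ not central.

There are fewer than $4k$ such terms. Together with (12), this shows that $\mathbb P_{\mathbf F}(M\le-2)\ge1/2$ for all $\mathbf F\in\mathcal C(\bar F)$. Lemma 2 and Remark 1 complete the proof. ∎

## References

Barber, R. F., Samworth, R. J., 2025. False discovery rate control with compound p-values. arXiv:2507.21465.

Brändén, P., Huh, J., 2020. Lorentzian polynomials. Ann. of Math. 192, 821–891.

Bretagnolle, J., 1981. Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. Colloq. Internat. CNRS 307, 39–44.

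Ehrhard, A., 1983. Symétrisation dans l'espace de Gauss. Math. Scand. 53, 281–301.

Gleser, L. J., 1975. On the distribution of the number of successes in independent trials. Ann. Probab. 3, 182–188.

Gontscharuk, V., Landwehr, S., Finner, H., 2016. Goodness of fit tests in terms of local levels with special emphasis on higher criticism tests. Bernoulli 22, 1331–1363.

Greenberg, S., Mohri, M., 2014. Tight lower bound on the probability of a binomial exceeding its expectation. Statist. Probab. Lett. 86, 91–98.

Gurvits, L., 2009. On multivariate Newton-like inequalities. In: Advances in Combinatorial Mathematics. Springer. arXiv:0812.3687.

Hoeffding, W., 1956. On the distribution of the number of successes in independent trials. Ann. Math. Statist. 27, 713–721.

Kolesnikov, A. V., Milman, E., 2017. Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. Lecture Notes in Math. 2169, 221–234.

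Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Moscovich, A., Nadler, B., Spiegelman, C., 2016. On the exact Berk–Jones statistics and their p-value calculation. Electron. J. Stat. 10, 2329–2354.

Murota, K., 2003. Discrete Convex Analysis. SIAM.

Oppenheim, I., 2018. Local spectral expansion approach to high dimensional expanders part I: Descent of spectral gaps. Discrete Comput. Geom. 59, 293–330.

Périer, R., Blanchard, G., Döhler, S., Durand, G., Roquain, E., 2026. Confidence envelopes for the false discoveries with heterogeneous data. arXiv:2604.11812.

Pitman, J., Stanley, R. P., 2002. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. Discrete Comput. Geom. 27, 603–634.

Schneider, R., 2014. Convex Bodies: The Brunn–Minkowski Theory, 2nd ed. Cambridge University Press.

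Shenfeld, Y., van Handel, R., 2019. Mixed volumes and the Bochner method. Proc. Amer. Math. Soc. 147, 5385–5402.

Shevtsova, I., 2011. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

Shorack, G. R., Wellner, J. A., 1986. Empirical Processes with Applications to Statistics. Wiley.

Stanley, R. P., 1981. Two combinatorial applications of the Aleksandrov–Fenchel inequalities. J. Combin. Theory Ser. A 31, 56–65.

von Schroeder, J., Dickhaus, T., 2018. Efficient calculation of the joint distribution of order statistics. arXiv:1812.09063.
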